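# Rank-Free Rates for Subspace Estimation on Well-Conditioned Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite random graph with independent edges whose $n_1\times n_2$ connectivity matrix $M$, $n_1\ge n_2$, has entries at most $p$, rank $r$, and nonzero singular values at least $\sigma$. Zhou, Zhou, Li and Zhang showed that the minimax squared Frobenius risk for the column space of $M$ is of order $\min\{r,\ r\,n_1p/\sigma^2\}$. We determine how far this rate improves when the largest singular value is at most $\kappa\sigma$. The new rate is
$$\min\{r,\ \min(r,\kappa^2)\,n_1p/\sigma^2\}.$$
For bounded $\kappa$, the risk therefore has a bound that is free of the rank. The rate in operator norm does not improve, even at $\kappa=1$. We also find the rate for estimating $M$, and the subspace rate under arbitrary lower bounds on the individual singular values. The lower bounds assume that two inequalities, both necessary for the parameter space to be nonempty, hold with a factor of 100 to spare. The upper bounds are attained by a spectral algorithm tuned to the parameter space. All constants are absolute, and no incoherence or minimum degree is assumed.

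## 1 Introduction

Spectral methods for networks start by estimating a singular subspace of the connectivity matrix $M=\mathbb EA$ from one adjacency matrix $A$. Let $d=n_1p$. Zhou, Zhou, Li and Zhang [16] proved that, up to trivial bounds, the optimal squared Frobenius errors are $rd$ for $M$ and $rd/\sigma^2$ for its column space. The factor $r$ agrees with the number of free parameters, and it also appears under Gaussian noise [5].

For $r>1$, the hard instances in the subspace lower bound of [16] have all entries of order $p$. Their condition number is thus at least of order $\sqrt r$. Network models, however, are often assumed to be well conditioned. We ask whether the factor $r$ survives this assumption.

It does not. In a random graph the variance of an entry is at most its mean. A large amount of noise then requires a large mean, which shows up in the largest singular value. A bound on that singular value gives the $r$ singular directions one noise budget to share. We show that the minimax risk is, up to constants, the value of the worst allocation of this budget.

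Our results are as follows. The lower bounds require condition (3) below.

- If the nonzero singular values lie in $[\sigma,\kappa\sigma]$, the factor $r$ in $rd/\sigma^2$ becomes $r\wedge\kappa^2$, and no smaller factor is possible (Corollary 1). Theorems 4 and 5 treat unequal lower bounds on the singular values.
- The rate for $M$ also improves. It includes the regimes $\kappa^2d$ and $\lambda\sqrt{rd}$, where $\lambda=\kappa\sigma$ (Theorem 3).
- The estimator removes vertices at a degree threshold that can be far below $d$. Trimming at level $d$ and keeping $r$ singular vectors can lose a factor of order $r$ (Proposition 1).
- The analysis rests on a concentration inequality that holds at every trimming level above an absolute constant, with no logarithm of the dimension (Theorem 1).

### 1.1 Related work

The closest work is [16]. Error bounds proportional to the rank are also known for singular value thresholding on graphs [14]. McRae and Davenport [11] obtain such bounds for Poisson matrices, with nearly matching lower bounds over classes with bounded row and column sums. The sparse stochastic block model has the smaller rate $p(r^2+n\log r)$ because its parameters are discrete [9]. We assume no such structure.

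Under Gaussian noise and for bounded rank, nonnegativity of the singular vectors does not change the subspace rate [4]. For heteroskedastic noise, Zhou and Chen [15] remove the condition number from operator norm and row-wise upper bounds, under incoherence. Our question is the opposite one: what can be gained from a small condition number?

Feige and Ofek [8] and Le, Levina and Vershynin [10] proved concentration at scale $\sqrt d$ after regularization. We need a smaller scale. The bounds of [1, 3] use the largest expected degree in place of $d$, but they contain terms that grow with the dimension. Our proof adapts the nonbacktracking moment method of Benaych-Georges, Bordenave and Knowles [3]. It also uses the eigenvalue-crossing argument behind the Bethe Hessian [12]. Each block in our lower bound adapts the construction of [16], which combines repeated columns, a fixed orthogonal part and a Rademacher prior. The new step is to divide the rows and the spectrum among many blocks.

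### 1.2 Notation

We write $\sigma_k(M)$ for the $k$th largest singular value and $P_M$ for the projection onto the column space. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symmetric dilation of $M$ is $\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$.

## 2 Model and Algorithm

### 2.1 Parameter spaces

Let $n_1\ge n_2$, $p\in(0,1]$ and $d=n_1p$. We observe independent $A_{ij}\sim\mathrm{Bernoulli}(M_{ij})$. For
$$0<s_r\le\dots\le s_1\le\lambda\le p\sqrt{n_1n_2},$$
define
$$\Theta(s,\lambda)=\big\{M\in[0,p]^{n_1\times n_2}:\ \operatorname{rank}M=r,\ \ \sigma_k(M)\ge s_k\text{ for }k\le r,\ \ \sigma_1(M)\le\lambda\big\}.\tag{1}$$
If all $s_k$ equal $\sigma$, we write $\Theta(\sigma,\lambda)$ and $\kappa=\lambda/\sigma$. At $\lambda=p\sqrt{n_1n_2}$ the last constraint is vacuous, and $\Theta(\sigma,\lambda)$ is the parameter space of [16].

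Every $M$ in (1) satisfies
$$\|M\|_F^2\le p\,\mathbf 1^\top M\mathbf 1\le\lambda p\sqrt{n_1n_2}\le\lambda d.\tag{2}$$
So (1) is empty unless $r\le n_2$ and $\|s\|^2\le\lambda p\sqrt{n_1n_2}$. Our lower bounds assume
$$100\,r\le n_2,\qquad 100\,\|s\|^2\le\lambda p\sqrt{n_1n_2}.\tag{3}$$

### 2.2 Concentration at any trimming level

The first theorem applies to all undirected graphs with independent edges, and in particular to the bipartite graph above.

**Theorem 1.** *There are absolute constants $K\ge1$ and $t_0\in\mathbb N$ with the following property. Let $\bar A$ be the adjacency matrix of a simple random graph whose edges are independent and have probabilities at most $p$. Put $a_v=\mathbb E\deg v$. For an integer $t\ge t_0$, obtain $\bar A_t$ by deleting all edges at vertices of degree greater than $t$. Then $\bar A_t-\mathbb E\bar A=W+F$, where $W,F$ are symmetric, $\|W\|_{\rm op}\le K\sqrt t$ always, and*
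$$\mathbb E\|F\|_F^2\lesssim R_t:=p\sum_va_v\big(\mathbb P(\deg v\ge t)+t^{-4}\big).$$

**Algorithm 1.** The input is $A$ and an integer $t\ge t_0$. Let $\theta=4K\sqrt t$.

1. Set to zero every row and column of $A$ whose sum in $A$ exceeds $t$.
2. Compute the singular value decomposition of the result and keep the terms with singular value greater than $\theta$. Call their sum $\hat M_t$.
3. Output $\hat M_t$ and $\hat P_t=P_{\hat M_t}$.

For $t\ge n_1^2$ both outputs are zero. If a projection of rank exactly $r$ is wanted, replacing $\hat P_t$ by the nearest one at most doubles the Frobenius error.

### 2.3 The noise budget

Let $M=\sum_{k\le r}\sigma_ku_kv_k^\top$ be a singular value decomposition, and let $a_i,a_j$ be the row and column sums of $M$. The noise level in direction $k$ is measured by
$$\nu_k=\tfrac12\sum_ia_iu_k(i)^2+\tfrac12\sum_ja_jv_k(j)^2.$$

**Theorem 2.** *For every $M\in[0,p]^{n_1\times n_2}$ of rank $r$ and every integer $t\ge t_0$,*
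$$\mathbb E\|\hat M_t-M\|_F^2\lesssim\sum_{\sigma_k<2\theta}\sigma_k^2+\sum_{\sigma_k\ge2\theta}\nu_k+R_t,\tag{4}$$
$$\mathbb E\|\hat P_t-P_M\|_F^2\lesssim\#\{k\le r:\sigma_k<2\theta\}+\sum_{\sigma_k\ge2\theta}\Big(1\wedge\frac{\nu_k}{\sigma_k^2}\Big)+\frac{R_t}t.\tag{5}$$
*If $\sigma_1\le\lambda$, then*
$$\nu_k\le d,\qquad\sum_k\nu_k\sigma_k^2\le2d\lambda^2.\tag{6}$$
*If also $1\le\lambda\le d$, then*
$$R_t\lesssim d\lambda^2/t\ \text{ for all }t\ge t_0,\qquad R_t\lesssim d^{-2}\ \text{ for }t\ge6d.\tag{7}$$

The rates of [16] correspond to $\nu_k\asymp d$ for all $k$. By (6), at most $O(\kappa^2)$ directions can be that noisy.

## 3 Estimation of the Connectivity Matrix

**Theorem 3.** *Let*
$$\Phi=\min\big\{rd,\ \ \kappa^2d,\ \ \lambda\sqrt{rd},\ \ r\lambda^2,\ \ \lambda p\sqrt{n_1n_2}\big\}.$$
*For some $t$ depending only on the parameters, $\mathbb E\|\hat M_t-M\|_F^2\lesssim\Phi$ for all $M\in\Theta(\sigma,\lambda)$. If (3) holds with $s_k=\sigma$, then*
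$$\inf_{\hat M}\sup_{M\in\Theta(\sigma,\lambda)}\mathbb E\|\hat M-M\|_F^2\asymp\Phi.$$

Taking $\lambda=p\sqrt{n_1n_2}$ and $\sigma$ small recovers the rate $rd\wedge n_1n_2p^2$ of [16]. For bounded $\kappa$ the risk is $O(d)$, as for a matrix of rank one.

## 4 Estimation of the Column Space

The rate is the value of a linear program that allocates a noise level $x_k$ to direction $k$:
$$\Psi(s,\lambda)=\max\Big\{\sum_{k=1}^r\frac{x_k}{s_k^2}\ :\ 0\le x_k\le s_k^2\wedge d,\ \ \sum_{k=1}^rx_ks_k^2\le d\lambda^2\Big\}.\tag{8}$$

### 4.1 Upper bound

**Theorem 4.** *For some $t$ depending only on the parameters, $\mathbb E\|\hat P_t-P_M\|_F^2\lesssim\Psi(s,\lambda)$ for all $M\in\Theta(s,\lambda)$.*

### 4.2 Lower bound

**Theorem 5.** *If (3) holds, then*
$$\inf_{\hat P}\sup_{M\in\Theta(s,\lambda)}\mathbb E\|\hat P-P_M\|_F^2\gtrsim\Psi(s,\lambda),\qquad\inf_{\hat P}\sup_{M\in\Theta(s,\lambda)}\mathbb E\|\hat P-P_M\|_{\rm op}^2\gtrsim1\wedge\frac d{s_r^2}.$$

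The second bound matches the upper bound in [16, Theorem 4]. Hence no restriction on the condition number improves the operator norm rate. For the Frobenius norm, solving (8) with equal $s_k$ gives the following.

**Corollary 1.** *If (3) holds with $s_k=\sigma$, then*
$$\inf_{\hat P}\sup_{M\in\Theta(\sigma,\kappa\sigma)}\mathbb E\|\hat P-P_M\|_F^2\asymp r\wedge\frac{(r\wedge\kappa^2)\,n_1p}{\sigma^2}.$$

For example, take $n_1=n_2$, $\sigma=\sqrt d$ and $r=\lfloor\sqrt d/100\rfloor$, with $d\to\infty$. The risk is of order $\sqrt d$ over the parameter space of [16], but it is bounded when $\kappa$ is bounded. In general, under (3), the risk is $o(r)$ exactly when $\sigma^2\gg d\,(1\wedge\kappa^2/r)$.

**Corollary 2.** *Consider a simple undirected graph on $n$ vertices with independent edges. Suppose the edge probabilities are the off-diagonal entries of a symmetric matrix in $[0,p]^{n\times n}$ of rank $r$, with nonzero singular values in $[\sigma,\kappa\sigma]$. If $n$ and $r$ are even, $\kappa\sigma\le np/2$, $100r\le n$ and $100r\sigma\le\kappa np$, then the minimax squared Frobenius risk for its column space is of order $r\wedge\big((r\wedge\kappa^2)np/\sigma^2\big)$.*

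### 4.3 Trimming at the usual level is not enough

**Proposition 1.** *For every $r\ge2$ there is a matrix $M\in\Theta(\sigma,\sigma)$ of rank $r$, with $n_1=n_2$, $\sigma=r$ and $d=100r^2$, for which the following holds with probability tending to one as $r\to\infty$. All degrees are less than $d$, and the projection $\tilde P$ onto the $r$ leading left singular vectors of $A$ satisfies $\|\tilde P-P_M\|_F^2\ge2r-2$.*

On the same parameter space $\Psi\le100$, so Algorithm 1 has bounded risk.

## 5 Conclusion

Under (3), a bound $\kappa$ on the condition number improves the Frobenius subspace rate of [16] exactly by replacing the factor $r$ with $r\wedge\kappa^2$. Our trimming level depends on the parameter space, and we have not proved that it can be chosen from the data. As in [16], the subspace lower bound concerns the longer side of the matrix.

## A Proof of Theorem 1

Throughout the appendices we use standard matrix and probability inequalities from [6, 7].

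For symmetric $X$, let $\varphi(X)$ be the sum of the squares of its positive eigenvalues. This is the squared Frobenius distance to the negative semidefinite cone, so $\varphi$ is convex. It is monotone in the semidefinite order. By interlacing, it does not increase on passing to a principal submatrix.

For a graph with signs on its edges, let $S$ be the signed adjacency matrix and $D_S$ the diagonal matrix of degrees. The nonbacktracking matrix $B$ is indexed by directed edges, with $B_{(u,v),(v',w)}=S_{vw}1\{v'=v,\ w\ne u\}$. The Ihara–Bass formula [2, 13] states that
$$\det(xI-B)=(x^2-1)^{\#\text{edges}-\#\text{vertices}}\det\big((x^2-1)I-xS+D_S\big).\tag{9}$$
The signed case follows from the unsigned one by dividing the formula for the associated 2-lift by the formula for the base graph.

**Lemma 1.** *For $z>1$ and integers $\ell\ge1$, $\varphi(S-D_S/z-zI)\le z^{2-2\ell}\|B^\ell\|_F^2$.*

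*Proof.* Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $S-D_S/z$, and put $L(x)=S-xI-(D_S-I)/x$. Suppose $\beta_k>z$. Then $L(\beta_k)\succ S-D_S/z-\beta_kI$, so $L(\beta_k)$ has at least $k$ positive eigenvalues. For large $x$, $L(x)$ is negative definite. Each of its $k$ largest eigenvalues therefore vanishes somewhere in $(\beta_k,\infty)$.

The order of a zero of $\det L(x)$ is at least $\dim\ker L(x)$. By (9), $B$ has at least $k$ eigenvalues in $(\beta_k,\infty)$, counted with algebraic multiplicity. Schur's inequality for $B^\ell$ now gives $\sum_{\beta_k>z}\beta_k^{2\ell}\le\|B^\ell\|_F^2$. Finally, $(\beta_k-z)^2\le z^{2-2\ell}\beta_k^{2\ell}$ when $\beta_k>z$. ∎

**Lemma 2.** *In the setting of Theorem 1, suppose $a_v\le4t$ for all $v$. Let $D=\operatorname{diag}(\deg v+a_v)$. There is an absolute constant $K_0>1$ such that, for $z=K_0\sqrt t$ and either sign,*
$$\mathbb E\,\varphi\big(\pm(\bar A-\mathbb E\bar A)-D/z-zI\big)\lesssim p\,t^{-4}\sum_va_v.$$

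*Proof.* Let $\bar A'$ be an independent copy of $\bar A$, with degrees $\deg'v$, and let $S=\pm(\bar A-\bar A')$. Then $D_S\preceq\operatorname{diag}(\deg v+\deg'v)$. By Jensen's inequality in $\bar A'$, monotonicity of $\varphi$ and Lemma 1, the left side is at most $z^{2-2\ell}\,\mathbb E\|B^\ell\|_F^2$.

The graph of $S$ has independent edges with probabilities at most $2p$, and expected degrees at most $2a_v\le\Delta:=8t$. Given the graph, the signs are independent and uniform. Set
$$\eta=2p/\Delta,\qquad\ell=\lceil\log(1/\eta)\rceil.$$
If $t_0$ is large enough, then $\ell\ge8$, and so $(\ell+2)\eta\le(\ell+2)e^{1-\ell}\le e^{-(\ell+1)/2}$.

Expand $\|B^\ell\|_F^2$ over pairs of nonbacktracking walks with $\ell+1$ steps each, having the same first directed edge and the same last directed edge. Averaging over signs leaves only the pairs in which every edge is used an even number of times in total.

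The union of such a pair is connected and has at most $\ell+1$ edges. Let $g$ be its number of edges minus its number of vertices, plus one. Only the two common endpoints can have degree one in the union, and $\sum(\deg-2)=2g-2$. So all degrees in the union are at most $2g+2$.

We count the pairs up to relabeling by traversing the two walks in turn. Each step reaches a new vertex, or takes a new edge to a visited vertex, or takes one of at most $2g+2$ used edges. There are exactly $g$ steps of the second kind, each with at most $\ell+2$ possible endpoints. The number of classes with a given $g$ is thus at most $(2g+4)^{2\ell+2}(\ell+2)^g$.

For each class, sum over labelings along the spanning tree formed by the steps of the first kind. The first edge contributes at most $2\sum_va_v$. There are at most $\ell-g$ other tree edges, and each contributes at most $\Delta$. Each of the $g$ remaining edges contributes at most $2p$. Therefore
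$$\mathbb E\|B^\ell\|_F^2\le2\Delta^\ell\sum_va_v\sum_{g\ge0}(2g+4)^{2\ell+2}\big((\ell+2)\eta\big)^g\le2\Delta^\ell C_1^{\ell+1}\sum_va_v,$$
where $C_1=\sum_{g\ge0}(2g+4)^2e^{-g/2}$. Taking $z^2=e^5C_1\Delta$ gives
$$z^{2-2\ell}\,\mathbb E\|B^\ell\|_F^2\le2C_1z^2\eta^5\sum_va_v\lesssim p\,t^{-4}\sum_va_v.\qquad∎$$

We now prove Theorem 1. Call $v$ *heavy* if $a_v>4t$, and *light* otherwise. Let $\Pi$ be the coordinate projection onto the light vertices of degree at most $t$. Let $A^h$ be the adjacency matrix of the edges of $\bar A_t$ that have a heavy endpoint. Then
$$\bar A_t-\mathbb E\bar A=\Pi(\bar A-\mathbb E\bar A)\Pi-\big(\mathbb E\bar A-\Pi(\mathbb E\bar A)\Pi\big)+A^h.$$
It suffices to decompose each term as in the theorem.

**For the first term.** Apply Lemma 2 to the subgraph induced on the light vertices, and pass to the principal submatrix selected by $\Pi$. There $D\preceq5tI$. Clipping the eigenvalues of the first term at $\pm(z+5t/z)$ therefore leaves a remainder whose expected squared Frobenius norm is $O(R_t)$.

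**For the second term.** A heavy vertex has $\mathbb P(\deg v\ge t)\ge1/2$, by Chernoff's bound. Hence $\mathbb P(\Pi_{vv}=0)\le2\,\mathbb P(\deg v\ge t)$ for every $v$. Row $v$ of $\mathbb E\bar A$ has squared norm at most $pa_v$. So the second term has expected squared Frobenius norm at most $4R_t$, and we put it into $F$.

**For the third term.** We show that $A^h$ is nearly a forest. Let $c_v=e^{-a_v/16}$ for heavy $v$ and $c_v=1$ for light $v$. For a nonempty set $U$ of heavy vertices, the number of edges touching $U$ has mean at least $\frac12\sum_{v\in U}a_v>2t|U|$. Chernoff's bound gives
$$\mathbb P(\deg v\le t\text{ for all }v\in U)\le\prod_{v\in U}c_v.$$
This event is decreasing, while the presence of a given cycle in $\bar A$ is increasing. By Harris's inequality, a given cycle lies in $A^h$ with probability at most the product over its edges of
$$N_{uv}=\mathbb E\bar A_{uv}\sqrt{c_uc_v}\;1\{u\text{ or }v\text{ is heavy}\}.$$
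A heavy row of $N$ sums to at most $a_ue^{-a_u/32}$, and a light row to at most $4te^{-t/8}$. Both are at most $1/2$ if $t_0$ is large. So $(N^k)_{vv}\le p\,2^{1-k}$, and the expected number of cycles in $A^h$ is at most
$$\sum_{v\text{ heavy}}\sum_{k\ge3}(N^k)_{vv}\le p\,\#\{v\text{ heavy}\}\le R_t.$$
Move one edge of each cycle into $F$. What remains is a forest of maximum degree at most $t$, whose operator norm is at most $2\sqrt t$. This proves the theorem with $K=K_0+5/K_0+2$. ∎

## B Proof of Theorem 2

To cover Corollary 2 as well, let $\bar M$ be any symmetric matrix with entries in $[0,p]$ whose off-diagonal part is $\mathbb E\bar A$. Let $(\alpha_k,w_k)$ be its nonzero eigenpairs, with $w_k$ orthonormal. Put
$$\sigma_k=|\alpha_k|,\qquad\nu_k=\sum_v(\bar M\mathbf 1)_v\,w_k(v)^2,\qquad Z=\bar A_t-\bar M.$$
Let $h(x)=x1\{|x|>\theta\}$. We prove (4) and (5) for the estimator $h(\bar A_t)$ and the projection $\hat P$ onto its range.

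The bipartite statements follow. Indeed, the dilation has eigenpairs $(\pm\sigma_k,(u_k,\pm v_k)/\sqrt2)$, the matrix $h(\bar A_t)$ is the dilation of $\hat M_t$, and $\hat P_t-P_M$ is a diagonal block of $\hat P-P_{\bar M}$.

Absorbing the diagonal of $\bar M$ into $W$ in Theorem 1, we have
$$Z=W+F,\qquad\|W\|_{\rm op}\le\theta/2,\qquad\mathbb E\|F\|_F^2\lesssim R_t.\tag{10}$$

**Lemma 3.** *$\mathbb E\|Zw_k\|^2\lesssim\nu_k+b_k$, where $b_k\ge0$ and $\sum_kb_k\lesssim R_t$.*

*Proof.* Let $E=\bar A-\mathbb E\bar A$, $\pi_v=1\{\deg v\le t\}$, and now $\Pi=\operatorname{diag}(\pi_v)$. Then
$$Z=\Pi E\Pi-\big(\mathbb E\bar A-\Pi(\mathbb E\bar A)\Pi\big)-\operatorname{diag}(\bar M).$$
The last term satisfies $\|\operatorname{diag}(\bar M)w_k\|^2\le\nu_k$. The middle term has expected squared Frobenius norm at most $2R_t$, so its contribution goes into $b_k$.

For the first term, fix $u$ and condition on all edges not incident to $u$. The variables $E_{uv}\pi_v$, $v\ne u$, become independent. Their second moments are at most $\bar M_{uv}$, and their means are $-G_{uv}$, where
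$$G_{uv}=\bar M_{uv}(1-\bar M_{uv})\,1\{\deg v-\bar A_{uv}=t\}.$$
Set $G_{uu}=0$. Summing over $u$ gives
$$\mathbb E\|\Pi E\Pi w_k\|^2\le\mathbb E\|E\Pi w_k\|^2\le\nu_k+\mathbb E\|Gw_k\|^2.$$
Finally, $\sum_k\mathbb E\|Gw_k\|^2\le\mathbb E\|G\|_F^2\le R_t$. ∎

**Lemma 4.** *If $X,Y$ are symmetric and $Y$ has no eigenvalue with absolute value in $(\theta/2,2\theta)$, then $\|h(X)-h(Y)\|_F\le2\|X-Y\|_F$.*

*Proof.* If $|y|\le\theta/2$ or $|y|\ge2\theta$, then $|h(x)-h(y)|\le2|x-y|$ for all real $x$. With eigenpairs $(x_i,e_i)$ of $X$ and $(y_j,f_j)$ of $Y$,
$$\|h(X)-h(Y)\|_F^2=\sum_{i,j}\big(h(x_i)-h(y_j)\big)^2\langle e_i,f_j\rangle^2.$$
The same identity holds with $h$ replaced by the identity function. ∎

**For the matrix.** Let $M_1=\sum_{\sigma_k\ge2\theta}\alpha_kw_kw_k^\top$, $Q=I-P_{M_1}$ and $Y=M_1+QWQ$. Then Lemma 4 applies to $Y$, and $h(Y)=M_1$. Moreover,
$$\bar A_t-Y=(\bar M-M_1)+(Z-QZQ)+QFQ,\qquad\|Z-QZQ\|_F^2\le2\sum_{\sigma_k\ge2\theta}\|Zw_k\|^2.$$
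Lemmas 3 and 4, (10) and the triangle inequality give (4).

**For the subspace.** We have
$$\|\hat P-P_{\bar M}\|_F^2=\operatorname{rank}\hat P-\operatorname{rank}\bar M+2\sum_k\|(I-\hat P)w_k\|^2.$$
By Weyl's inequality, $\bar M+W$ has at most $\operatorname{rank}\bar M$ singular values above $\theta/2$. Mirsky's inequality then gives $\operatorname{rank}\hat P-\operatorname{rank}\bar M\le4\|F\|_F^2/\theta^2$.

Next, $(I-\hat P)Zw_k=(\bar A_t-\alpha_kI)(I-\hat P)w_k$, and $\bar A_t$ has norm at most $\theta$ on the range of $I-\hat P$. So for $\sigma_k\ge2\theta$,
$$\|(I-\hat P)w_k\|^2\le1\wedge\frac{4\|Zw_k\|^2}{\sigma_k^2}.$$
Bound the other terms by one, and apply Lemma 3 and (10). This gives (5).

**For the budget.** The dimension of $\bar M$ is at most $2d/p$, and its row sums are at most $d$. Thus $\nu_k\le d$, and
$$\sum_k\nu_k\sigma_k^2=\sum_v(\bar M\mathbf 1)_v\sum_u\bar M_{uv}^2\le p\,\|\bar M\mathbf 1\|^2\le2d\lambda^2.$$
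This is (6). Likewise $p\sum_va_v^2\le2d\lambda^2$ and $p\sum_va_v\le2d\lambda$. The first bound in (7) now follows from $\mathbb P(\deg v\ge t)\le a_v/t$. The second follows from $\mathbb P(\deg v\ge t)\le2^{-t}$ for $t\ge6d$. ∎

## C Proof of Theorem 3

Here and in Appendix D, let $K_1=64K^2$, so that $(2\theta)^2=K_1t$.

### C.1 Upper bound

By (2), the zero estimator has loss at most $r\lambda^2\wedge\lambda p\sqrt{n_1n_2}$. This gives the last two terms of $\Phi$. If $\lambda\le1$, the same loss is at most $r\lambda^2\wedge d$, which is at most each of the first three terms.

Assume now that $\lambda\ge1$, so $d\ge1$. By (4), (6) and (7),
$$\mathbb E\|\hat M_t-M\|_F^2\lesssim\sum_{\sigma_k^2<K_1t}\sigma_k^2+\frac{d\lambda^2}t.\tag{11}$$

*Case 1: $\Phi=\kappa^2d$.* Take $t=\lfloor\sigma^2/K_1\rfloor$. The sum in (11) is empty, and the other term is $O(\Phi)$.

*Case 2: $\Phi=\lambda\sqrt{rd}$.* Take $t=\lfloor\lambda\sqrt{d/r}\rfloor$. The sum is at most $K_1rt$, so both terms are $O(\Phi)$.

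If the prescribed $t$ in either case is less than $t_0$, then $\Phi\gtrsim d\lambda^2\ge d\lambda$, and the zero estimator suffices.

*Case 3: $\Phi=rd$.* Take $t=t_0\vee\lceil6d\rceil$. Use (4), $\nu_k\le d$ and the second bound in (7).

### C.2 A family of hard instances

Assume (3), and let $(x_k)$ be feasible in (8). Put
$$\mu_k^2=10^{-4}x_k/s_k^2\le10^{-4}.$$

**Grouping the directions.** Go through the indices in nonincreasing order of $x_k$. Add each index to the current group if the group's sum of $s_k^2$ stays at most $\lambda^2/4$. Otherwise start a new group. Every group is then a singleton or has sum at most $\lambda^2/4$. Any two consecutive groups have total sum greater than $\lambda^2/4$.

Let the groups be $\mathcal G_1,\dots,\mathcal G_L$, with $\rho_l=|\mathcal G_l|$ and $\gamma_l=\max_{k\in\mathcal G_l}x_k$. By the ordering,
$$\gamma_{l+2}\,\lambda^2/4\le\sum_{k\in\mathcal G_l\cup\mathcal G_{l+1}}x_ks_k^2.$$
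Summing over consecutive pairs of groups, and using $\gamma_1,\gamma_2\le d$, we obtain
$$L\le1+8\|s\|^2/\lambda^2,\qquad\sum_l\gamma_l\le10d.$$

**Allocating rows and columns.** Let $m_l$ be the smallest power of two with
$$m_l\ge\rho_l+\frac{n_1}{32L}+\frac{\gamma_l}{160p},$$
and let $h_k=\lceil2s_k^2/(m_lp^2)\rceil$ for $k\in\mathcal G_l$. Group $l$ receives $4m_l$ rows, and index $k$ receives $h_k$ columns. These fit, because (3) and $\lambda\le p\sqrt{n_1n_2}$ give
$$\sum_l4m_l\le8\Big(r+\frac{n_1}{32}+\frac{n_1}{16}\Big)\le n_1,\qquad\sum_kh_k\le r+\frac{64\|s\|^2}{n_1p^2}+\frac{512\|s\|^4}{n_1p^2\lambda^2}\le n_2.$$
Also, since $m_lp\ge x_k/160$ and $x_k\le s_k^2$,
$$h_kp\,\mu_k^2\le321\cdot10^{-4}.\tag{12}$$

**The blocks.** Fix a group and drop the index $l$. Since $m\ge\rho$ is a power of two, there is $H\in\{\pm1\}^{m\times\rho}$ with $H^\top H=mI$. For $\xi\in\{\pm1\}^{m\times\rho}$, put $\Xi=\xi\operatorname{diag}(\mu_k)$ and
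$$X=\mathbf 1\mathbf 1^\top+\begin{pmatrix}H\\-H\\\Xi\\-\Xi\end{pmatrix}\in[0,2]^{4m\times\rho},\qquad\Gamma=X^\top X=2m(I+2\cdot\mathbf 1\mathbf 1^\top)+2\Xi^\top\Xi.\tag{13}$$
The block consists, for each $k$ in the group, of $h_k$ copies of column $k$ of $X$ multiplied by $q_k/2$. Here
$$q_k^2=\frac{2s_k^2}{mh_k}\ \text{ if }\rho\ge2,\qquad q_k^2=\frac{2s_k^2}{(3+\mu_k^2)mh_k}\ \text{ if }\rho=1.$$
In both cases $q_k\le p$ and $mh_kq_k^2\ge s_k^2/2$. Let $M_\xi$ be block diagonal with these blocks, padded with zeros, where $\xi$ now collects the signs of all blocks.

**Lemma 5.** *Every $M_\xi$ belongs to $\Theta(s,\lambda)$. Under the uniform prior on $\xi$, the signs are independent given $A$, and $\mathbb E\operatorname{Var}(\xi_{ik}\mid A)\ge1/2$.*

*Proof.* The entries lie in $[0,p]$. A singleton block has exactly one nonzero singular value, equal to $s_k\le\lambda$. For any other block, the squared nonzero singular values are the eigenvalues of
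$$\operatorname{diag}(s_k)\,\frac{\Gamma}{2m}\,\operatorname{diag}(s_k)\succeq\operatorname{diag}(s_k^2).$$
The trace of this matrix is $\sum_ks_k^2(3+\mu_k^2)\le\lambda^2$, where the sum is over the group. This proves the first claim.

The sign $\xi_{ik}$ affects only $2h_k$ entries, whose means are $q_k(1\pm\mu_k\xi_{ik})/2$. Different signs affect disjoint sets of entries, so the posterior is a product measure.

We use $D_{\rm KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. It shows that the divergence between the two laws of these entries is at most $10h_kp\mu_k^2$. By (12) and Pinsker's inequality, their total variation distance is at most $1/2$. That distance equals $\mathbb E|\mathbb E(\xi_{ik}\mid A)|$. Hence
$$\mathbb E\operatorname{Var}(\xi_{ik}\mid A)=1-\mathbb E\big[\mathbb E(\xi_{ik}\mid A)^2\big]\ge1/2.\qquad∎$$

### C.3 Lower bound

Sum the posterior variances of the entries of $M_\xi$. By Lemma 5, every estimator has Bayes risk
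$$\mathbb E\|\hat M-M_\xi\|_F^2\ge\sum_l\sum_{k\in\mathcal G_l}2m_lh_k\Big(\frac{q_k\mu_k}2\Big)^2\cdot\frac12\ge\frac18\sum_ks_k^2\mu_k^2\gtrsim\sum_kx_k.$$
Let $\tau_{\max}=\lambda^2\wedge\big(\lambda p\sqrt{n_1n_2}/(100r)\big)$. By assumption, $\tau_{\max}\ge\sigma^2$. For $\tau\in[\sigma^2,\tau_{\max}]$, apply the construction with
$$s_k^2=\tau,\qquad x_k=\tau\wedge d\wedge\frac{d\lambda^2}{r\tau}.$$
Condition (3) holds for this $s$, and $\Theta(s,\lambda)\subset\Theta(\sigma,\lambda)$. The minimax risk is therefore at least of order $\min\{r\tau,\ rd,\ d\lambda^2/\tau\}$.

Choose the point $\tau$ of the interval nearest to $\tau_*=\lambda\sqrt{d/r}$. The bound becomes $rd\wedge\kappa^2d$ if $\tau_*<\sigma^2$, and $rd\wedge r\tau_{\max}$ if $\tau_*>\tau_{\max}$. Otherwise it becomes $rd\wedge\lambda\sqrt{rd}$. Each of these is at least $\Phi/100$. ∎

## D Proof of Theorem 4

We may assume that $\Theta(s,\lambda)$ is nonempty. Write $\Psi=\Psi(s,\lambda)$ and $\omega_k=1\wedge(d/s_k^2)$.

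**Lemma 6.**

*(a) There is $T\in(0,\infty]$ with $\sum_{s_k^2<T}\omega_k+d\lambda^2/T^2\le2\Psi$.*

*(b) $\Psi\ge1\wedge d^{-1}$.*

*(c) For every $C\ge1$, $\#\{k:s_k\le C\}\le C^2\Psi$.*

*Proof.* (a) Set $x_k=s_k^2\wedge d$ for $k=r,r-1,\dots$ until the budget $d\lambda^2$ is exhausted, reducing the last value if necessary. Set the remaining $x_k$ to zero. Let $T=s_k^2$ for the last index used, or $T=\infty$ if the budget is never exhausted. The objective in (8) is at least $\sum_{s_k^2<T}\omega_k$. If $T<\infty$, it is also at least $\sum_kx_ks_k^2/T^2=d\lambda^2/T^2$.

(b) Take $x_r=s_r^2\wedge d$ and all other $x_k=0$, and use $s_r\le\lambda\le d$.

(c) Take $x_k=(s_k^2\wedge d)/C$ if $s_k\le C$, and $x_k=0$ otherwise. Then $x_k\le\lambda$, so (2) gives $\sum_kx_ks_k^2\le d\lambda^2$. Since $s_k\le d$, each selected index contributes at least $C^{-2}$ to the objective. ∎

If $\lambda\le1$, the zero estimator has loss $r\le\Psi$ by (c). Otherwise $d\ge1$, and we take
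$$t=t_0\vee\big(\lfloor T/K_1\rfloor\wedge\lceil6d\rceil\big).$$
We bound the three terms of (5).

**For the first term.** If $t=t_0$, it is $O(\Psi)$ by (c). Otherwise $\sigma_k<2\theta$ implies $s_k^2<K_1t\le T\wedge7K_1d$. Each such index has $s_k^2<T$ and $\omega_k\ge1/(7K_1)$, so (a) applies.

**For the second term.** By (6), an index with $s_k^2<T$ contributes at most $\omega_k$. The other indices contribute at most $\sum_k\nu_k\sigma_k^2/T^2\le2d\lambda^2/T^2$ in total. Again (a) applies.

**For the third term.** If $t\ge6d$, use (7) and (b). Otherwise $t\ge\lfloor T/K_1\rfloor$, so $T\le2K_1t$. Then (7) and (a) give $R_t/t\lesssim d\lambda^2/T^2\lesssim\Psi$. ∎

## E Proof of Theorem 5

We use the family of Section C.2 with the uniform prior. The projection $P_{M_\xi}$ is block diagonal. In the notation of (13), its blocks are $X\Gamma^{-1}X^\top$.

Fix a block. The matrices
$$O_1=\frac1{\sqrt{2m}}\begin{pmatrix}H\\-H\\0\\0\end{pmatrix},\qquad O_2=\frac1{\sqrt2}\begin{pmatrix}0\\0\\I_m\\-I_m\end{pmatrix}$$
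have orthonormal columns, and $X^\top O_1=\sqrt{2m}\,I$, $O_2^\top X=\sqrt2\,\Xi$. Hence
$$Y:=O_2^\top X\Gamma^{-1}X^\top O_1=2\sqrt m\,\Xi\Gamma^{-1}.$$
Given an estimator $\hat P$, define $\hat Y$ in the same way from the corresponding diagonal block of $\hat P$.

We compare $Y$ with a linear function of the signs. Let $\Gamma_0=2m(I+2\cdot\mathbf 1\mathbf 1^\top)$ and
$$Y_0=2\sqrt m\,\Xi\Gamma_0^{-1}=\frac1{\sqrt m}\,\Xi\Big(I-\frac{2}{1+2\rho}\mathbf 1\mathbf 1^\top\Big).$$
The matrix in parentheses has diagonal entries at least $1/3$. By Lemma 5, $\mathbb E\operatorname{Var}((Y_0)_{ik}\mid A)\ge\mu_k^2/(18m)$. So for each column $k$ of the block,
$$\mathbb E\|(\hat Y-Y_0)e_k\|^2\ge\mu_k^2/18.\tag{14}$$

Since $\Gamma\succeq2\Xi^\top\Xi$ and $\Gamma\succeq\Gamma_0\succeq2mI$, we have $\|\Xi\Gamma^{-1}\|_{\rm op}\le1/(2\sqrt m)$ and $\|\Gamma_0^{-1}\|_{\rm op}\le1/(2m)$. The identity
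$$Y-Y_0=-4\sqrt m\,\Xi\Gamma^{-1}(\Xi^\top\Xi)\Gamma_0^{-1}$$
then gives $\|Y-Y_0\|_F\le\|\Xi^\top\Xi\|_F/m$. With sums over the group, and using $\rho\le m$,
$$\mathbb E\|Y-Y_0\|_F^2\le\sum_k\mu_k^4+\frac1m\Big(\sum_k\mu_k^2\Big)^2\le2\cdot10^{-4}\sum_k\mu_k^2.\tag{15}$$

**For Frobenius norm.** By (14) and (15),
$$\mathbb E\|\hat Y-Y\|_F^2\ge\tfrac12\mathbb E\|\hat Y-Y_0\|_F^2-\mathbb E\|Y-Y_0\|_F^2\ge\frac1{40}\sum_k\mu_k^2.$$
Summing over the blocks gives $\mathbb E\|\hat P-P_{M_\xi}\|_F^2\gtrsim\sum_{k\le r}x_k/s_k^2$. Now take $(x_k)$ optimal in (8).

**For operator norm.** Take $x_r=s_r^2\wedge d$ and all other $x_k=0$. In the block containing the index $r$, (14) and (15) give
$$\mathbb E\|\hat P-P_{M_\xi}\|_{\rm op}^2\ge\mathbb E\|(\hat Y-Y)e_r\|^2\ge\frac{\mu_r^2}{40}\gtrsim1\wedge\frac d{s_r^2}.\qquad∎$$

## F Proofs of Corollary 2 and Proposition 1

**For Corollary 2.** Appendix B proves (5), (6) and (7) for symmetric matrices, with $d=np$. The bound $\|\bar M\|_F^2\le\lambda d$ holds as in (2). Together with $\lambda\le d$, these are the only facts used in Appendix D, so the upper bound follows.

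For the lower bound, restrict to dilations of $(n/2)\times(n/2)$ matrices $M$ of rank $r/2$. The assumptions give (3), and $P_M$ is a diagonal block of $P_{\bar M}$. Apply Theorem 5. ∎

**For Proposition 1.** Let $p=1/(16r^5)$ and $n_1=n_2=100r^2/p$. Let $M$ be block diagonal, padded with zeros, with every entry in a block equal to $p$. Take $r-1$ square blocks of side $r/p$, and one tall block with $16r^2/p$ rows and $r^5$ columns. Each block has rank one and singular value $r$.

The expected degrees are $r$ in the square blocks, $1/16$ for the rows of the tall block, and $16r^2$ for its columns. The number of vertices is polynomial in $r$. So by Chernoff's bound, with probability tending to one, the columns of the tall block have degrees in $[9r^2,32r^2]$ and all other degrees are at most $2r$. In particular, all degrees are less than $d$.

The first $r$ columns of the tall block have pairwise disjoint supports, except with probability at most $r^2(16r^2/p)p^2=1/r$.

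On these events, the tall block of $A$ has at least $r$ singular values of size at least $3r$. Every other block has norm at most $2r$. The range of $\tilde P$ is therefore supported on the rows of the tall block, where $P_M$ has rank one. Hence $\operatorname{tr}(\tilde PP_M)\le1$, and
$$\|\tilde P-P_M\|_F^2=2r-2\operatorname{tr}(\tilde PP_M)\ge2r-2.\qquad∎$$
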